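# The cost of χ² guarantees for score-based generative modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based generative models can sample from essentially any distribution on $\mathbb R^d$ to small total variation error with $\widetilde O(\sqrt d)$ score evaluations. Such a guarantee allows the sampler to overweight rare events by an arbitrary factor. The analysis of Lee, Lu, and Tan for general data passes through a bound that excludes this: under $L^\infty$-accurate scores, it controls the $\chi^2$-divergence of the output with respect to the target. We determine the cost of this stronger guarantee. For data in a ball of radius $R$, smoothed by noise of variance $\sigma^2$, the optimal expected number of evaluations of an inverse-polynomially accurate score is
$$\widetilde\Theta\Big(d\ln\Big(1+\frac{R^2}{d\sigma^2}\Big)\Big),$$
the order of the capacity of the Gaussian channel. The lower bound holds for every sampler and every Rényi order above one. The upper bound comes from a reverse diffusion that certifies its own trajectory, and whose output density is at most $e^\varepsilon$ times the target density at every point. In contrast, DDPM needs $\Omega(R^2/\sigma^2)$ steps even in one dimension.

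## 1 Introduction

Score-based generative modeling (SGM) turns Gaussian noise into samples by following the estimated scores of noised copies of the data. Since [LLT23, CCL+23], it has been known to converge in polynomial time without smoothness or functional inequalities. The required number of score evaluations has recently been brought down to $\widetilde O(\sqrt d)$ [CCC+26, WZ26].

These guarantees say little about rare events. A sampler with TV error $\varepsilon$ may put mass $\varepsilon$ between two modes, where the target has exponentially small mass. Such interpolated samples are a documented form of hallucination [AMLK24]. A bound on $\chi^2(q\|p)$, with $q$ the output and $p$ the target, does control them, since $q(A)^2\le(1+\chi^2(q\|p))\,p(A)$ for every event $A$. Lee, Lu, and Tan [LLT23] prove such a bound as an intermediate step, and then pass to TV and Wasserstein distances.

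In this work, we take their intermediate guarantee as the goal and find its optimal cost.

### 1.1 Problem setting

Let $P$ be the data distribution and $p_r$ the density of $P*N(0,rI_d)$. The target is $p=p_{\sigma^2}$. Up to a dilation, this is the law $\widetilde p_\delta$ of the forward Ornstein–Uhlenbeck process at the early stopping time $\delta$, where $\sigma^2=e^\delta-1$.

For $\alpha>1$, the Rényi divergence is
$$D_\alpha(q\|p)=\frac1{\alpha-1}\ln\int q^\alpha p^{1-\alpha}.$$
It is non-decreasing in $\alpha$, with $D_2=\ln(1+\chi^2)$ and $D_\infty=\ln\|q/p\|_\infty$. Hölder's inequality gives
$$q(A)^\alpha\le\big(e^{D_\alpha(q\|p)}\,p(A)\big)^{\alpha-1}.\tag{1}$$

An $L^2$-accurate score carries essentially no information about regions of very small mass. We therefore work with $L^\infty$-accurate scores, as in [LLT23, §4], and ask:

> How many score evaluations does the best sampler need to guarantee that $\chi^2(q\|p)$ is small for every data distribution of bounded support?

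### 1.2 Prior work on convergence guarantees

The closest result is [LLT23, Corollary 4.11]. For $R^2\ge d$, it bounds the $\chi^2$ discretization error of DDPM by $\varepsilon$ with $\widetilde O(dR^4/(\varepsilon\delta^2))$ steps. It requires an entropy inequality for the data, which is arranged by deleting a little mass. The earlier $\chi^2$ analysis in [LLT22] assumes smoothness and a log-Sobolev inequality. Rényi divergences have also been used recently to study DDPM itself [LMY+26]. Our concern is the best possible sampler.

The sharpest bounds for general data concern TV distance, Hellinger distance, or $\mathrm{KL}(p\|q)$. The dimension dependence was made nearly linear in [BDDD24], and the dependence on accuracy was made polylogarithmic in [CCDR26]. The works [CCC+26, WZ26] attain $\widetilde O(\sqrt d)$ evaluations, matching the lower bound of [XP26], and [CCC+26] also replaces $d$ by an intrinsic dimension. In these metrics it is enough for the score to be regular with high probability; see [GJ26] for sharp bounds of that kind. For $\chi^2(q\|p)$, the exceptional event can dominate the error.

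For log-concave targets, guarantees in $D_\infty$ are available [MV22, KZ25], and in the smooth, strongly log-concave case $\widetilde O(\sqrt d)$ evaluations suffice in $\chi^2$ [AC24]. We are not aware of matching upper and lower bounds for general data in any Rényi divergence of order above one.

### 1.3 Our contributions

We show that all orders $\alpha\in(1,\infty]$ have the same complexity up to logarithmic factors. In the usual regime $R^2/\sigma^2\asymp d$, it is $\widetilde\Theta(d)$. Every fixed order $\alpha<1$ is controlled by Hellinger distance, so the complexity jumps from $\sqrt d$ to $d$ across $\alpha=1$. Adaptation to intrinsic dimension also fails above order one.

The extra cost is that of verification. Our main tool for the upper bound is a deterministic test with $2d$ evaluations, which certifies concentration of the posterior throughout a region of space and a range of noise levels. The lower bound shows that, up to logarithmic factors, every sampler must spend this many evaluations at each scale.

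Between tests we use a one-sided variant of first-order rejection sampling [CCDR26], implemented with the Poisson device of [BR05]. The lower bound adapts the hidden-direction argument of oracle complexity [NY83] to exponentially unlikely runs. As in [XP26], we count queries separately in different windows of noise levels.

## 2 Main results

**Assumption 1** (Bounded support). $P$ is supported on $B_R(0)$, and $S:=R^2/\sigma^2\ge1$.

**Assumption 2** ($L^\infty$ score error). For some $\gamma\in(0,1]$, the Borel function $s$ satisfies $\|s(y,r)-\nabla\ln p_r(y)\|\le\gamma/\sqrt r$ for all $y\in\mathbb R^d$ and $r\ge\sigma^2$.

In the notation of [LLT23], this is a score error of $\gamma/\sigma_t$ at time $t$.

A *sampler* is a randomized algorithm that knows $d,R,\sigma,\gamma$, evaluates $s$ at adaptively chosen arguments, and outputs a point. Its *cost* is the supremum of its expected number of evaluations over all pairs $(P,s)$ satisfying the assumptions. Define
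$$\mathsf C=d\ln(1+S/d).$$
This is twice the capacity of the channel $X\mapsto X+\sigma Z$, $Z\sim N(0,I_d)$, under the constraint $\mathbb E\|X\|^2\le R^2$.

To describe our sampler, rescale so that $\sigma=1$. For $\tau\in[0,1]$ and $\xi\in\mathbb R^d$, define the posterior and its mean by
$$\nu_{\tau,\xi}(dx)\propto e^{\langle\xi,x\rangle-\tau\|x\|^2/2}P(dx),\qquad m(\tau,\xi)=\mathbb E_{\nu_{\tau,\xi}}X.$$
By Tweedie's formula, Assumption 2 says that $\widehat m(\tau,\xi):=(\xi+s(\xi/\tau,1/\tau))/\tau$ satisfies
$$\|\widehat m(\tau,\xi)-m(\tau,\xi)\|\le\gamma/\sqrt\tau,\qquad 0<\tau\le1.\tag{2}$$

The grid has parameters $\ell\ge1$ and $\theta\in(0,1]$. Let $J\ge1$ be the least integer with $2^{J-1}\ge R^2/d$, and put $T_j=2^{j-J}$. Divide epoch $0$, the interval $[0,T_1]$, into $2\lceil2T_1R^2/\theta\rceil$ equal steps. For $1\le j<J$, divide epoch $j$, the interval $[T_j,T_{j+1}]$, into $\lceil C_1d\ell/\theta\rceil$ equal steps, where $C_1$ is a large absolute constant. This gives points $0=\tau_0<\dots<\tau_N=1$, including every $T_j$, with $N=O(\mathsf C\ell/\theta)$. Write $h_k=\tau_{k+1}-\tau_k$.

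> **Algorithm 1: Checked reverse diffusion**
>
> Set $\xi_0=0$. For $k=0,\dots,N-1$:
>
> 1. If $\tau_k\in[T_j,T_{j+1})$ with $j\ge1$, put $T=T_{j-1}$ and $y_*=\xi_T/T$, and run the following tests. If one fails, restart the algorithm.
>    - **(T1)** Only when $\tau_k=T_j$: for each $e\in\{\pm e_1,\dots,\pm e_d\}$, check that $\sqrt T\,\langle e,\widehat m(T,\xi_T+\sqrt T e)-y_*\rangle\le6\sqrt\ell$.
>    - **(T2)** Check that $\sqrt T\,\|\xi_{\tau_k}/\tau_k-y_*\|\le3\sqrt{d\ell}$.
> 2. Put $b_k=\widehat m(\tau_k,\xi_{\tau_k})$, with $b_0=0$. Draw $g$ by the chosen step rule, and set $\xi_{\tau_{k+1}}=\xi_{\tau_k}+h_kb_k+\sqrt{h_k}\,g$.
>
> Output $\xi_1$.

The *Gaussian rule* draws $g\sim N(0,I_d)$, which is a DDPM step with the denoiser frozen. The *rejection rule* is given in Section 5.1. In the theorems, $0<\varepsilon\le1$ and $\ell_0=\ln(2+\mathsf C/\varepsilon)$.

**Theorem 2.1** (Pointwise guarantee). *Suppose Assumptions 1 and 2 hold with $\gamma\le c\varepsilon/(\sqrt d\,\mathsf C\,\ell_0^{5/2})$, for a small absolute constant $c$. With the rejection rule and suitable $\ell,\theta$, Algorithm 1 has cost $O(\mathsf C\ell_0^2)$, and its output has a density satisfying*
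$$q(y)\le e^\varepsilon p(y)\qquad\text{for all }y\in\mathbb R^d.$$

In particular, both $\chi^2(q\|p)$ and $\mathrm{TV}(q,p)$ are $O(\varepsilon)$.

**Theorem 2.2** (Lower bound for all samplers). *Let $d\ge2$ and $\alpha\in(1,\infty]$. Suppose a sampler of cost $\mathsf Q$ achieves $D_\alpha(q\|p)\le1$ whenever Assumptions 1 and 2 hold. Then*
$$\mathsf Q+1\ge c_\alpha\,\frac{\mathsf C}{\mathsf L},\qquad\mathsf L:=\ln\frac{2d(1+\mathsf C)}\gamma,\tag{3}$$
*and also*
$$\mathsf Q+1\ge c_\alpha\min\Big\{d,\ \frac S{\ln(2dS/\gamma)}\Big\}.\tag{4}$$

For $\gamma$ inverse polynomial in $d$ and $\mathsf C$, the gap between these two theorems depends only doubly logarithmically on $R/\sigma$. Thus the logarithm in $\mathsf C$ is itself necessary.

Bound (4) is $\Omega(d)$ for $R/\sigma=d$ even when $\gamma=e^{-d}$. Its proof uses only distributions whose support is covered by three balls of radius $\sigma$. For those, polylogarithmically many evaluations suffice in Hellinger distance [CCC+26, Theorem 1.1]. The lower bounds do require $\gamma>0$, and we leave infinite-precision oracles open.

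If only $\chi^2$ is required, the score tolerance can be made independent of $d$.

**Theorem 2.3** (Checked DDPM). *Suppose Assumptions 1 and 2 hold with $\gamma^2\le c\varepsilon/\ln(2S/\varepsilon)$. With the Gaussian rule and suitable $\ell,\theta$, Algorithm 1 achieves $\chi^2(q\|p)\le\varepsilon$ at cost $O(\mathsf C\,\ell_0\ln(2+S/d)/\varepsilon)$.*

This is the same order of score accuracy as in [LLT23, Corollary 4.11]. The polynomial dependence on $R/\sigma$ in that corollary cannot be removed without changing the algorithm.

**Theorem 2.4** (DDPM without checks). *Let $P$ be uniform on $\{\pm Re_1\}$, with $R\ge1$. Let $0<\delta\le1$, $\sigma^2=e^\delta-1$, and $S=R^2/\sigma^2$. Run the exponential integrator of [LLT23], with exact scores and before its final truncation, from any horizon down to time $\delta$. Use any $N\ge1$ steps of size at most $1$. If $D_\alpha(q\|\widetilde p_\delta)\le1$ for some $\alpha>1$, then $N\ge c_\alpha S$.*

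## 3 Proof overview

On the hyperplane midway between two symmetric modes, the score equals that of a single mode at their midpoint. A sampler remains near this hyperplane for $n$ evaluations with probability $e^{-\widetilde O(n)}$, whereas the target gives its neighborhood mass $e^{-\Omega(S)}$. By (1), the sampler must either make about $S$ evaluations or probe all $d$ directions. Section 6 proves this and then repeats the construction at each scale, by hiding a depleted slab inside a Gaussian. Section 7 treats DDPM, which never checks for this configuration.

For the upper bound, convexity of the log-Laplace transform turns each evaluation in (T1) into a moment bound for one coordinate of the posterior. Such a bound is unstable when the observation moves. However, halving the noise variance multiplies the posterior by a Gaussian factor that suppresses distant mass. A test at one noise level therefore controls every posterior in a ball at the next level (Lemma 4.1).

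This control holds on every run that passes the tests, however unlikely the run is. We can therefore multiply one-step density ratios along the trajectory, as we do in Section 5.

### Notation and definitions

Except in Section 7, $\sigma=1$ and $S=R^2$. Constants $c,C$ are absolute, and $c_\alpha,C_\alpha$ may depend on $\alpha$; their values may change between occurrences. We write $\varphi$ for the standard Gaussian density and $x_u=\langle x,u\rangle$.

The *exact chain* is $\xi_\tau=\tau X+W_\tau$ on the grid, where $X\sim P$ and $W$ is an independent Brownian motion. This is the stochastic localization form of the reverse diffusion [Mon23]. Given its past, $X$ has law $\nu_{\tau,\xi_\tau}$, and $\xi_1\sim p$.

Let $\mathbb P$ be the law of the exact chain and $\mathbb Q$ the law of one attempt of Algorithm 1, both stopped at the first failed test. The tests are deterministic functions of the path. Hence
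$$L:=\frac{d\mathbb Q}{d\mathbb P}=\prod_kL_k,$$
where $L_k$ is the ratio of transition densities if step $k$ is performed, and is $1$ otherwise.

Put $\beta=\mathbb Q(\text{failure})$. Restricted to success, the endpoint has density $(1-\beta)q$ under $\mathbb Q$, and density at most $p$ under $\mathbb P$. Conditional Jensen therefore gives
$$\|q/p\|_\infty\le\frac{\|L\|_\infty}{1-\beta},\qquad 1+\chi^2(q\|p)\le\frac{\mathbb E_{\mathbb P}L^2}{(1-\beta)^2}.\tag{5}$$
We also use that $h_k\le\tau_k$ for $k\ge1$, and that $c\theta/R^2\le h_0\le\theta/(4R^2)$.

## 4 Certifying the posterior

Fix an epoch $j\ge1$, with $T$ and $y_*$ as in Algorithm 1. Set
$$\nu_*=\nu_{T,\xi_T},\qquad U=\sqrt T(X-y_*),\qquad\Lambda(a)=\ln\mathbb E_{\nu_*}e^{\langle a,U\rangle}.$$
By (2), the left side of (T1) is within $\gamma\le1$ of $\langle e,\nabla\Lambda(e)\rangle$.

**Lemma 4.1** (Soundness). *Whenever step $k$ is performed, the current posterior $\nu$ and its mean $m$ satisfy*
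$$\mathbb E_\nu\exp\big(\ell h_k\|X-m\|^2/\theta\big)\le e^\ell.\tag{6}$$
*In particular, $h_k\mathbb E_\nu\|X-m\|^2\le\theta$.*

*Proof.* In epoch $0$, we have $h_k\|X-m\|^2\le4h_kR^2\le\theta$.

In epoch $j\ge1$, convexity, $\Lambda(0)=0$, and (T1) give $\Lambda(\pm e_i)\le7\sqrt\ell$. Thus $\nu_*(|U_i|>7\sqrt\ell+t)\le2e^{-t}$, and
$$\mathbb E_{\nu_*}\|U\|^2\le Cd\ell.$$

Put $w=\sqrt T(\xi_{\tau_k}/\tau_k-y_*)$ and $\kappa=\tau_k/T\in[2,4]$. Then $d\nu/d\nu_*\propto e^\Phi$, where $\Phi=\frac12\|U\|^2-\frac\kappa2\|U-w\|^2$ satisfies
$$-4\|U\|^2-4\|w\|^2\le\Phi\le-\tfrac14\|U\|^2+3\|w\|^2.$$
Test (T2) gives $\|w\|^2\le9d\ell$. Applying Jensen's inequality to the normalizing constant,
$$\mathbb E_\nu e^{\|U\|^2/4}\le\exp\big(7\|w\|^2+4\mathbb E_{\nu_*}\|U\|^2\big)\le e^{Cd\ell}.$$
Since $T\|X-m\|^2\le2\|U\|^2+2\mathbb E_\nu\|U\|^2$, it follows that $\mathbb E_\nu e^{T\|X-m\|^2/8}\le e^{2Cd\ell}$.

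Finally, $\ell h_k/\theta\le2T/(C_1d)$. Jensen's inequality with exponent $16/(C_1d)\le1$ bounds the left side of (6) by $e^{32C\ell/C_1}$. This is at most $e^\ell$ for large $C_1$. ∎

**Lemma 4.2** (Completeness). $\mathbb P(\text{failure})\le5Ne^{-\ell}$.

*Proof.* Under the unstopped exact chain, $U=-W_T/\sqrt T$ is standard Gaussian. Hence $\mathbb Ee^{\Lambda(a)}=e^{\|a\|^2/2}$, and $\Lambda(a)\le\|a\|^2/2+\ell$ except with probability $e^{-\ell}$.

Take $\lambda=1+\sqrt\ell$. Convexity gives $-\Lambda(e)\le\Lambda(-e)$. Except with probability $2e^{-\ell}$, we therefore have
$$\langle e,\nabla\Lambda(e)\rangle\le\frac{\Lambda(\lambda e)+\Lambda(-e)}{\lambda-1}\le5\sqrt\ell,$$
so this instance of (T1) passes.

The vector in (T2) is a centered Gaussian with covariance at most $I_d$. Its norm exceeds $\sqrt d+\sqrt{2\ell}\le3\sqrt{d\ell}$ with probability at most $e^{-\ell}$. A union bound and $d(J-1)\le N$ finish the proof. ∎

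## 5 Guarantees for the checked sampler

### 5.1 The rejection rule

Consider a step from $(\tau,\xi)$ with size $h$ and center $b$. Let $V=\sqrt h(X-b)$, where $X\sim\nu_{\tau,\xi}$. The exact chain moves to $\xi+hb+\sqrt h\,g$, where $g=V+G$ and $G$ is an independent standard Gaussian. This $g$ has density $e^F\varphi$, where
$$F(g)=\ln\mathbb Ee^{\langle g,V\rangle-\|V\|^2/2},\qquad\nabla F(g)=\sqrt h\,\big(m(\tau+h,\xi+hb+\sqrt h\,g)-b\big).$$
The function $f_g(t)=\langle g,\nabla F(tg)\rangle$ is non-decreasing, and its integral over $[0,1]$ is $F(g)-F(0)$. Replacing $m$ by $\widehat m$ gives a computable function $\widehat f_g$ with $|\widehat f_g-f_g|\le\gamma\|g\|$.

The rejection rule repeats the following trial until it accepts.

1. Draw $g\sim N(0,I_d)$. Reject if $\|g\|>4\sqrt{d\ell}$ or $\widehat f_g(0)<-2$.
2. Draw a unit-rate Poisson process on $[0,1]\times[0,5]$. Accept if it has no point $(t,a)$ with $a<2-\widehat f_g(t)$.

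**Lemma 5.1** (One-step density ratio). *Suppose $\theta=1/(32\ell)$, $\ell\ge3$, $\gamma^2\le\theta$, and $\eta:=4\gamma\sqrt{d\ell}\le\frac12$. Then each performed step uses $O(1)$ evaluations in expectation, and*
$$L_k\le\frac{e^{2\eta}}{1-4e^{-\ell}}.$$

*Proof.* Let $A(g)$ be the acceptance probability. If $g$ survives the first stage, monotonicity of $f_g$ gives $\widehat f_g\ge-3$ on $[0,1]$. In that case $A(g)=\exp(-\int_0^1(2-\widehat f_g)_+)$. Thus, for all $g$,
$$A(g)\le e^{-2+\eta}e^{F(g)-F(0)}.$$
On the set $\mathcal G=\{\|g\|\le4\sqrt{d\ell},\ f_g(0)\ge-1,\ f_g(1)\le1\}$, we also have
$$A(g)\ge e^{-2-\eta}e^{F(g)-F(0)}.$$
It suffices to show that $\int_{\mathcal G}e^F\varphi\ge1-4e^{-\ell}$. The ratio bound then follows by normalization. Since $F(0)\le0$, each trial also succeeds with probability at least an absolute constant.

We have $h\|b-m(\tau,\xi)\|^2\le\theta$. For $k=0$ this follows from $h_0R^2\le\theta$, and otherwise from (2). Hence (6) implies
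$$\mathbb Ee^{16\ell^2\|V\|^2}\le e^{2\ell},\qquad\mathbb E\|V\|^2\le\frac1{8\ell}.$$
Reweighting by $e^{-\|V\|^2/2}$ can only decrease the mean of $\|V\|$, so $\|\nabla F(0)\|^2\le1/(8\ell)$. Each of the events
$$\|V\|>\tfrac12,\qquad\|G\|>3\sqrt{d\ell},\qquad\langle G,\nabla F(0)\rangle<-\tfrac12$$
therefore has probability at most $e^{-\ell}$. Outside them, $g=V+G$ satisfies the first two conditions defining $\mathcal G$.

For the third condition, Bayes' rule gives $f_g(1)=\mathbb E[\langle g,V\rangle\mid g]$. With $\lambda=3\ell$, conditional Jensen yields
$$\mathbb Ee^{\lambda f_g(1)}\le\mathbb Ee^{\lambda\langle V+G,V\rangle}=\mathbb Ee^{(\lambda+\lambda^2/2)\|V\|^2}\le e^{2\ell}.$$
So $f_g(1)>1$ has probability at most $e^{-\ell}$. ∎

*Proof of Theorem 2.1.* Take $\ell=C_0\ell_0$ and $\theta=1/(32\ell)$, so that $N=O(\mathsf C\ell^2)$. A large $C_0$ ensures $Ne^{-\ell}\le\varepsilon/40$. The condition on $\gamma$ then gives $N\eta\le\varepsilon/8$, together with the hypotheses of Lemma 5.1. Consequently,
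$$L\le\exp\big(N(2\eta+8e^{-\ell})\big)\le e^{\varepsilon/2}.$$
Lemma 4.2 gives $\beta\le\varepsilon/4$, and (5) gives $q\le e^\varepsilon p$. An attempt uses $O(N)+2d(J-1)=O(N)$ evaluations in expectation, and the expected number of attempts is at most $4/3$. ∎

### 5.2 The Gaussian rule

Let $m_k=m(\tau_k,\xi_{\tau_k})$ along the unstopped exact chain. This is a martingale in the chain's filtration $(\mathcal F_k)$. Define
$$a_k=h_k\,\mathbb E\big[\|m_{k+1}-m_k\|^2\mid\mathcal F_k\big]$$
if step $k$ is performed, and $a_k=0$ otherwise. Put $\kappa_0=\theta$ and $\kappa_k=\gamma^2h_k/\tau_k$ for $k\ge1$, so that $h_k\|b_k-m_k\|^2\le\kappa_k$.

**Lemma 5.2.** *For the Gaussian rule, $\mathbb E_{\mathbb P}[L_k^4\mid\mathcal F_k]\le e^{14\kappa_k+Ca_k}$.*

*Proof.* Assume step $k$ is performed. Let $K$ be the exact transition density. Let $K_0$ and $K_1$ be the Gaussian transition densities with centers $m_k$ and $b_k$, respectively. Jensen's inequality in the formula for $F$, with $b=m_k$, and Lemma 4.1 give $K_0/K\le e^{\theta/2}\le2$.

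For $0<x\le2$, we have $x^7-1-7(x-1)\le C(x-1-\ln x)$. Thus
$$\mathbb E_K(K_0/K)^7\le1+C\,\mathrm{KL}(K\|K_0).$$
The process $\xi_\tau$ has drift $m(\tau,\xi_\tau)$ in its own filtration. Girsanov's theorem, data processing, and the martingale property give $\mathrm{KL}(K\|K_0)\le a_k/2$. Finally, by Cauchy–Schwarz,
$$\mathbb E_K(K_1/K)^4\le\big(\mathbb E_{K_0}(K_1/K_0)^8\big)^{1/2}\big(\mathbb E_K(K_0/K)^7\big)^{1/2}\le e^{14\kappa_k+Ca_k}.\qquad∎$$

*Proof of Theorem 2.3.* We use a conditional form of the telescoping argument of [BDDD24]. Within an epoch the step size is constant. By orthogonality of martingale increments and Lemma 4.1, the terms $a_i$ remaining in that epoch have conditional expected sum at most $\theta$. Applying this also at the start of each later epoch gives
$$\mathbb E\Big[\sum_{i\ge k}a_i\,\Big|\,\mathcal F_k\Big]\le J\theta.$$
As in Khas'minskii's lemma, successive conditioning gives
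$$\mathbb E\Big(\sum_ia_i\Big)^n\le n!\sum_{i_1\le\dots\le i_n}\mathbb E[a_{i_1}\cdots a_{i_n}]\le n!\,(J\theta)^n.$$
Hence $\mathbb Ee^{C\sum_ia_i}\le(1-CJ\theta)^{-1}$ when $CJ\theta<1$. Lemma 5.2 and Cauchy–Schwarz now imply
$$\mathbb E_{\mathbb P}L^2\le e^{7\sum_k\kappa_k}(1-CJ\theta)^{-1/2},\qquad\sum_k\kappa_k\le\theta+2\gamma^2\ln(1/h_0).$$

Take $\theta=c\varepsilon/J$ and $\ell=C_0\ell_0$. Then $\ln(1/h_0)\le C\ln(2S/\varepsilon)$, so $\mathbb E_{\mathbb P}L^2\le1+\varepsilon/4$. Also $N=O(\mathsf C\ell J/\varepsilon)$, with $J=O(\ln(2+S/d))=O(\mathsf C)$. For large $C_0$, Lemma 4.2 and Cauchy–Schwarz give $\beta\le(10Ne^{-\ell})^{1/2}\le\varepsilon/8$. The result follows from (5). ∎

## 6 Lower bounds for arbitrary samplers

By monotonicity of $D_\alpha$, we may assume $1<\alpha\le2$. Fix a sampler as in Theorem 2.2, and regard its queries as pairs $(\tau,\xi)$ with answers subject to (2). For a distribution $P_u$, write $m_u$ for its posterior mean and $p_u$ for its target.

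### 6.1 Hiding a direction

**Lemma 6.1.** *Run the sampler with the exact posterior means of a distribution $P_0$ on $B_R(0)$. Suppose that, on an event $\mathcal E$ of probability at least $\frac14$, the run determines a subspace $\mathcal V$ of dimension at most $n$, where $1\le n\le d-1$. Let $0<\omega\le1$.*

*Suppose that each unit vector $u$ has an associated distribution $P_u$ on $B_R(0)$ and a set $A_u$ with $p_u(A_u)\le e^{-H}$. Assume that whenever $\mathcal E$ occurs and $\|\Pi_{\mathcal V}u\|\le\omega$, all answers in the run satisfy (2) for $P_u$ and the output lies in $A_u$. Then*
$$H\le C_\alpha\,n\ln(9\sqrt d/\omega).$$

*Proof.* Draw $u=G/\|G\|$ independently of the run, with $G$ standard Gaussian. Choose coordinates so that $\mathcal V$ lies in the span of the first $n$ axes. If $|G_i|\le\omega/\sqrt n$ for $i\le n$ and $|G_d|\ge1$, then $\|\Pi_{\mathcal V}u\|\le\omega$. This event has probability at least $(\omega/(9\sqrt d))^n$. By Fubini, some fixed $u$ satisfies
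$$\Pr\big(\mathcal E,\ \|\Pi_{\mathcal V}u\|\le\omega\big)\ge\tfrac14\big(\omega/(9\sqrt d)\big)^n.$$

Define an oracle for $P_u$ that returns $m_0$ wherever this satisfies (2), and returns $m_u$ elsewhere. With the same internal randomness, the two runs coincide on the displayed event. The output law for $P_u$ therefore gives $A_u$ at least this probability. Now apply (1). ∎

### 6.2 A single scale

*Proof of (4).* We may assume $R\ge6$, since otherwise the claim holds for small $c_\alpha$. Take $P_0=\delta_0$, so that every answer is zero. Let $\mu$ be uniform on $B_{\gamma/2}(0)$, and define
$$P_u=e^{-R^2}\mu+(1-e^{-R^2})\,\frac{\delta_{Ru}+\delta_{-Ru}}2,\qquad A_u=\{z:|z_u|\le1\}.$$
Then $p_u(A_u)\le e^{-R^2}+e^{-(R-1)^2/2}\le e^{-R^2/4}$. The purpose of $\mu$ is to make very distant queries uninformative.

Let $\pi$ be the posterior weight of the two atoms at a query $(\tau,\xi)$. Then
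$$\|m_u(\tau,\xi)\|\le\gamma/2+\pi R\,|\tanh(R\xi_u)|.\tag{7}$$
Put $\Xi=\frac8\gamma\big(R^2+2d+\ln(2R/\gamma)\big)$. Suppose $|\xi_u|\le\omega\|\xi\|$, where $\omega\le\gamma/(8R^2\Xi)$.

If $\|\xi\|\le\Xi$, the last term of (7) is at most $R^2\omega\Xi\le\gamma/2$.

If $\|\xi\|>\Xi$, consider the ball of radius $\gamma/8$ centered at $3\gamma\xi/(8\|\xi\|)$. It has $\mu$-mass $4^{-d}$, and its points satisfy $\langle\xi,x\rangle\ge\gamma\|\xi\|/4$ and $\|x\|\le R$. Thus
$$\pi\le\exp\big(R^2+2d+R\omega\|\xi\|-\gamma\|\xi\|/4\big)\le\gamma/(2R).$$
In both cases $\|m_u\|\le\gamma$, so zero is a valid answer for $P_u$.

By (1), the output $z$ for $P_0$ has $\|z\|\le C_\alpha\sqrt d$ with probability at least $\frac34$, for some $C_\alpha\ge1$. With probability at least $\frac12$, the run makes at most $2\mathsf Q$ queries. Let $\mathcal E$ be the intersection of these events, and let $\mathcal V$ be spanned by $z$ and the queried vectors $\xi$. Take
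$$\omega=\frac\gamma{8C_\alpha\sqrt d\,R^2\Xi},\qquad n=\lfloor2\mathsf Q\rfloor+1.$$
Either $n\ge d$, or Lemma 6.1 gives $R^2\le C_\alpha n\ln(dR/\gamma)$. This proves (4). ∎

### 6.3 Many scales

Let $M\ge d$, and put $\Gamma=C_2M^2/\gamma$ for a large absolute constant $C_2$. Let $P_0$ be $N(0,(R/\Gamma)^2I_d)$ conditioned on $B_R(0)$. Its posterior at $(\tau,\xi)$ is $N(\bar x,vI_d)$ conditioned on that ball, where
$$v=(\tau+\Gamma^2/R^2)^{-1},\qquad\bar x=v\xi.$$
Note that $\sqrt v\le\min\{R/\Gamma,\,1/\sqrt\tau\}$.

Let $\psi(t)=\min\{1,(2-|t|)_+\}$. For a width $\rho>0$, define $P_u$ by depleting a slab:
$$\frac{dP_u}{dP_0}(x)\propto\Psi(x):=\exp\big(-M\,\psi(x_u/\rho)\,\psi(4\|x\|/R)\big).$$

**Lemma 6.2** (A slab is visible only at its own scale). *We have $\|m_u(\tau,\xi)-m_0(\tau,\xi)\|\le\gamma\sqrt v$ if any one of the following holds:*

- *(a) $\|\bar x\|\ge3R/4$;*
- *(b) $\sqrt v\le\rho/\Gamma$;*
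- *(c) $\sqrt v\ge\Gamma\rho$;*
- *(d) $|\bar x_u|\le\sqrt v/\Gamma$.*

*Proof.* Let $\nu$ and $\nu'$ be the posteriors for $P_0$ and $P_u$.

In case (a), $\nu$ is $1/v$-strongly log-concave, and its mode $x_*$ has norm at least $3R/4$. Integration by parts gives $\mathbb E_\nu\|X-x_*\|^2\le dv$. Since $\Psi=1$ outside $B_{R/2}(0)$, we get $\nu(\Psi\ne1)\le16d/\Gamma^2$. As $\Psi\le1$,
$$\mathrm{KL}(\nu'\|\nu)\le-\ln\mathbb E_\nu\Psi\le32d/\Gamma^2.$$
Talagrand's inequality $W_2^2(\nu',\nu)\le2v\,\mathrm{KL}(\nu'\|\nu)$ proves the claim.

Now suppose $\|\bar x\|<3R/4$, and write $X=\bar x+\sqrt v\,\zeta$. We first remove the radial cutoffs. Put $M'=M\psi(4\|\bar x\|/R)$, and let $\widetilde\nu$ have density proportional to
$$\varphi(\zeta)\exp\big(-M'\psi((\bar x_u+\sqrt v\,\zeta_u)/\rho)\big).$$
This density is at most $e^M\varphi$. Hence $\mathbb E_{\widetilde\nu}e^{\|\zeta\|^2/4}\le e^M2^{d/2}$ and $\mathbb E_{\widetilde\nu}\|\zeta\|^2\le CM$.

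The law of $\zeta$ under $\nu'$ is $\widetilde\nu$ reweighted by a function $0\le w\le e^M$. On $\{\|\zeta\|\le\Gamma/(4M)\}$, the ball constraint is inactive and $|\ln w|\le4M\|\zeta\|/\Gamma$, so $|w-1|\le8M\|\zeta\|/\Gamma$. Since $(\Gamma/4M)^2\ge C_2\Gamma/16$, the exponential moment bound shows that the complement contributes at most $1/\Gamma$ to $\mathbb E_{\widetilde\nu}[(1+\|\zeta\|)|w-1|]$. Therefore
$$\mathbb E_{\widetilde\nu}|w-1|\le CM^{3/2}/\Gamma,\qquad\mathbb E_{\widetilde\nu}\big[\|\zeta\|\,|w-1|\big]\le CM^2/\Gamma.$$
The reweighting thus changes the mean of $\zeta$ by at most $CM^2/\Gamma\le\gamma/4$. The same argument without the depletion gives $\|\mathbb E_\nu\zeta\|\le\gamma/4$.

The mean of $\widetilde\nu$ is $\bar\zeta u$ for a scalar $\bar\zeta$. It remains to show $|\bar\zeta|\le\gamma/2$.

In case (b), Gaussian integration by parts gives $|\bar\zeta|\le M\sqrt v/\rho\le M/\Gamma$.

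In case (c), the factor multiplying $\varphi$ lies in $[0,1]$. It equals $1$ outside an interval of $\zeta_u$ of length $4/\Gamma$. Hence $|\bar\zeta|\le C/\Gamma$.

In case (d), put $a=\bar x_u/\sqrt v$ and hold $M'$ fixed. The variable $a+\zeta_u$ has density proportional to $e^{at}$ times a fixed even function of $t$. Its mean vanishes at $a=0$. The derivative of this mean in $a$ is its variance, which is at most $CM$ for every $a$. Thus $|\bar\zeta|\le CM|a|\le CM/\Gamma$. ∎

*Proof of (3).* Let $K$ be a large constant depending on $\alpha$. If $\ln R\le K\mathsf L$, then
$$\mathsf C/\mathsf L\le\min\{R^2/\mathsf L,\ CKd\},\qquad\ln(2dR^2/\gamma)\le CK\mathsf L,$$
so (3) follows from (4).

Suppose instead that $\ln R>K\mathsf L$. Then $R\ge d$ and $\mathsf C\asymp d\ln R$. Take $M=K'd\ln R$, where $K'$ is a large constant depending on $\alpha$ and is chosen before $K$. Then $\ln\Gamma\le C_\alpha\mathsf L$. Consider the widths
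$$\rho_i=\Gamma^{3i},\qquad1\le i\le I:=\Big\lfloor\frac{\ln(R/\Gamma^2)}{3\ln\Gamma}\Big\rfloor.$$
For large $K$, we have $I\ge c_\alpha\ln R/\mathsf L$.

Run the sampler with the exact posterior means of $P_0$. The windows $(\rho_i/\Gamma,\Gamma\rho_i)$ are disjoint. So for some $\rho=\rho_i$, the expected number of queries with $\sqrt v$ in its window is at most $\mathsf Q/I$. Define $P_u$ using this width.

The target for $P_0$ gives mass at most $128d/\Gamma^2$ to $\{\|z\|>R/8\}$. By (1), the output satisfies $\|z\|\le R/8$ with probability at least $\frac34$. Let $\mathcal E$ be the event that this holds and that at most $2\mathsf Q/I$ queries fall in the window. Then $\Pr(\mathcal E)\ge\frac14$. Let $\mathcal V$ be spanned by $z$ and the centers $\bar x$ of those queries, and set $\omega=1/R$.

If $\|\Pi_{\mathcal V}u\|\le\omega$, every answer is valid for $P_u$. Queries outside the window satisfy (b) or (c) of Lemma 6.2. A query inside the window either satisfies (a), or has $|\bar x_u|\le1\le\sqrt v/\Gamma$ and satisfies (d). On $\mathcal E$, the output also lies in
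$$A_u=\{z:\|z\|\le R/8,\ |z_u|\le1\}.$$

We next bound $p_u(A_u)$. Since $\rho\le R/\Gamma^2$, the slab has $P_0$-mass $O(1/\Gamma)$, and $\mathbb E_{P_0}\Psi\ge\frac12$. Hence
$$P_u\big(\|x\|\le R/4,\ |x_u|\le\rho\big)\le2e^{-M}.$$
To reach $A_u$ from outside this set, the added standard Gaussian $Z$ must have $\|Z\|\ge R/8$ or $|Z_u|\ge\rho-1$. This has probability at most $e^{-M}$, because $R\ge\rho\ge\Gamma^3$. So $p_u(A_u)\le3e^{-M}$.

If $n=\lfloor2\mathsf Q/I\rfloor+1$ were at most $d-1$, Lemma 6.1 would give $M-\ln3\le C_\alpha d\ln R$, with a constant independent of $K'$. This is false for large $K'$. Therefore
$$\mathsf Q\ge I(d-1)/2\ge c_\alpha\mathsf C/\mathsf L.\qquad∎$$

## 7 DDPM without checks

*Proof of Theorem 2.4.* We may assume $\alpha\le2$. The first coordinate evolves on its own, so it suffices to take $d=1$.

Write the forward times visited as $u_0>\dots>u_N=\delta$. In this section, let $h_k=u_k-u_{k+1}\le1$ and $\sigma_t^2=1-e^{-t}$. The integrator starts at $z_0\sim N(0,\sigma_{u_0}^2)$ and iterates
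$$z_{k+1}=\Phi_k(z_k)+c_kG_k,\qquad\Phi_k(z)=z+(e^{h_k/2}-1)\big(z+2(\ln\widetilde p_{u_k})'(z)\big).$$
Here $c_k=\sqrt{e^{h_k}-1}\le2$, and the $G_k$ are independent standard Gaussians.

The score at time $t$ is odd, with Lipschitz constant at most $\sigma_t^{-2}+R^2e^t/(e^t-1)^2$. Since $h_k/\sigma_{u_k}^2\le2$,
$$|\Phi_k(z)|\le\Lambda_k|z|,\qquad\Lambda_k=6(1+\lambda_k),\qquad\lambda_k=\frac{h_kR^2e^{u_k}}{(e^{u_k}-1)^2}.$$
The function $e^t/(e^t-1)^2$ is decreasing, so comparison with its integral gives $\sum_k\lambda_k\le S$.

Let $\pi_k=\inf_{0<a\le1}\Pr(|z_k|\le a)/a$. Then $\pi_0\ge c$. Given $a\le1$, put $w=\max\{a,c_k\}$. The event $|z_k|\le w/(2\Lambda_k)$ has probability at least $\pi_kw/(2\Lambda_k)$. On it, $|\Phi_k(z_k)|\le w/2$, so $|z_{k+1}|\le a$ has conditional probability at least $ca/w$. Hence $\pi_{k+1}\ge c\pi_k/\Lambda_k$. Concavity of the logarithm gives
$$\pi_N\ge\exp\big(-CN-N\ln(1+S/N)\big).$$

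Take $a=\min\{1,e^{-\delta/2}R/2\}\ge\frac14$. Then $q([-a,a])\ge\pi_N/4$, whereas $\widetilde p_\delta([-a,a])\le e^{-S/8}$. By (1),
$$(\alpha-1)(S/8-1)\le\alpha N\big(C+\ln(1+S/N)\big).$$
Dividing by $N$ shows that $S/N\le C_\alpha$. ∎
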